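# The Price of $G$-Causal Couplings: Graph-Dependent Total Variation Bounds for Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two structural causal models on the same directed acyclic graph $G$ can be close in total variation and yet be much harder to couple mechanism by mechanism. We study the largest possible ratio $C(G)$ between their $G$-causal and their ordinary total variation distance. The best bound in terms of the number $d$ of variables is $2d-1$. We determine $C(G)$ up to logarithmic factors for every DAG: it is the length of a longest chain of vertices, where each step counts as the square root of the number of vertices it spans. For fully connected layered networks we find the exact order, which is $T(1+\sqrt{k/\log(2T)})$ for $T$ layers of width $k$. The results give graph-dependent bounds on the $G$-causal Wasserstein distance.

## 1 Introduction

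Guarantees for generative models are usually stated in distances that ignore causal structure, such as total variation. Downstream causal tasks call for distances in which two models are coupled one mechanism at a time, such as the $G$-causal Wasserstein distance of Cheridito & Eckstein (2025). To pass from the first kind of guarantee to the second, Visentin & Cheridito (2025) introduced the $G$-causal total variation distance $d_{G\text{-}TV}$. Adapting an argument of Eckstein & Pammer (2024), they proved that $d_{G\text{-}TV}\le(2^d-1)\,d_{TV}$ on every DAG $G$ with $d$ vertices.

Better constants are available. Bhattacharyya et al. (2024) obtained $2d$ for discrete Bayesian networks. Acciaio et al. (2025) showed that $2d-1$ is the optimal constant for the adapted total variation distance, which corresponds to the complete DAG, and their upper bound carries over to all DAGs. The same number appears in an $L^1$ inequality for martingales (Kemperman & Smit, 1974; Mattner & Rösler, 2009). At the opposite extreme, Kontorovich (2024) showed in effect that the order is $\sqrt d$ when $G$ has no edges. To our knowledge, nothing is known about how the optimal constant $C(G)$ depends on the graph between these two cases.

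This paper identifies the feature of $G$ that governs $C(G)$. Applying Kontorovich's bound layer by layer gives $C(G)=O(\sqrt{hd})$, where $h$ is the height of $G$. This estimate can be off by a power of $d$, already for trees and lattices. The right quantity is a weighted longest path $\Lambda(G)$, which we call the causal length.

The main work is the upper bound. The mechanisms at a vertex may differ only on an extremely rare configuration of its ancestors, and a test between the two models must still detect this. We construct a bounded test that uses every vertex with high probability, whatever values its ancestors take.

**Contributions.** We establish the following results.

- For every DAG, $\Lambda(G)/\sqrt{\log(2h)}\lesssim C(G)\lesssim\Lambda(G)\log^{3/2}(2d)$, and $\Lambda(G)$ can be computed in polynomial time.
- For fully connected layered networks of arbitrary widths, we determine $C(G)$ up to a universal constant. This shows that the logarithm in the general lower bound is necessary.
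- Among DAGs with $d$ vertices and height $h$, the largest value of $C(G)$ has order $h+\sqrt{hd/\log(2h)}$.
- The upper bounds transfer to the $G$-causal Wasserstein distance. For the maximum norm, so do the lower bounds.

## 2 Background

**Notation.** We write $\log$ for the binary and $\ln$ for the natural logarithm. The symbols $\lesssim$ and $\asymp$ hide universal constants only. For a signed measure, $\|\cdot\|_1$ is the total variation norm, and $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The common part of two measures is $\mu\wedge\nu$. For $x\in\mathbb R^d$ and a set of indices $A$, we put $x_A=(x_i)_{i\in A}$.

### 2.1 Structural Causal Models

Let $G$ be a DAG on $V=\{1,\dots,d\}$, and let $\mathrm{PA}(v)$ be the set of parents of $v$. We write $u\prec v$ if there is a nontrivial directed path from $u$ to $v$, and we set
$$\mathrm{An}(v)=\{u:u\prec v\},\qquad \mathrm{An}[v]=\mathrm{An}(v)\cup\{v\}.$$
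A *chain* is a set of pairwise comparable vertices, and an *antichain* is a set of pairwise incomparable ones. The *height* $h$ is the largest size of a chain. The labelling is always *sorted*, meaning that $u\prec v$ implies $u<v$. We are free to choose among sorted labellings.

**Definition 2.1 ($G$-compatible distribution).** The set $\mathcal P_G(\mathbb R^d)$ consists of the laws of random vectors satisfying $X_v=f_v(X_{\mathrm{PA}(v)},U_v)$ for measurable $f_v$ and independent $U_1,\dots,U_d$. Equivalently, these are the laws that factorize into kernels from $x_{\mathrm{PA}(v)}$ to $x_v$.

For $\mu,\nu\in\mathcal P_G(\mathbb R^d)$ we fix such kernels,
$$\mu(dx)=\prod_v p_v(dx_v\mid x_{\mathrm{PA}(v)}),\qquad \nu(dx)=\prod_v q_v(dx_v\mid x_{\mathrm{PA}(v)}),$$
and define the local discrepancies
$$\delta_v(x)=d_{TV}\big(p_v(\cdot\mid x_{\mathrm{PA}(v)}),\,q_v(\cdot\mid x_{\mathrm{PA}(v)})\big),\qquad \Sigma=\sum_v\delta_v .$$

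### 2.2 $G$-causal distances

We use the description of bicausal couplings given in Cheridito & Eckstein (2025, Corollary 3.5).

**Definition 2.2 ($G$-bicausal coupling).** A coupling $\pi$ of $\mu$ and $\nu$ belongs to $\Pi_G^{\mathrm{bc}}(\mu,\nu)$ if
$$\pi(dx,dx')=\prod_v\pi_v(dx_v,dx_v'\mid x_{\mathrm{PA}(v)},x'_{\mathrm{PA}(v)}),$$
where $\pi$-almost surely each factor is a coupling of $p_v(\cdot\mid x_{\mathrm{PA}(v)})$ and $q_v(\cdot\mid x'_{\mathrm{PA}(v)})$.

**Definition 2.3 ($G$-causal distances).** We set
$$W_G(\mu,\nu)=\inf_{\pi\in\Pi_G^{\mathrm{bc}}(\mu,\nu)}\int\|x-x'\|\,d\pi,\qquad d_{G\text{-}TV}(\mu,\nu)=\inf_{\pi\in\Pi_G^{\mathrm{bc}}(\mu,\nu)}\pi(x\ne x').$$

The next formula is known for the adapted distance (Acciaio et al., 2025, Lemma 3.2; Beiglböck & Zona, 2025, Lemma 2.1), and the same proof works on a DAG.

**Lemma 2.4 (Overlap formula).** *Let $\eta(dx)=\prod_v(p_v\wedge q_v)(dx_v\mid x_{\mathrm{PA}(v)})$. Then $d_{G\text{-}TV}(\mu,\nu)=1-\eta(\mathbb R^d)$. The infimum is attained by choosing every $\pi_v$ to be a maximal coupling.*

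*Proof.* When the parents agree, the diagonal part of $\pi_v$ is at most $p_v\wedge q_v$. By induction on $v$, the restriction of $\pi$ to $\{x_{1:v}=x'_{1:v}\}$ is dominated by the product of the first $v$ factors of $\eta$. Maximal couplings, which can be chosen measurably, give equality at every step. ∎

## 3 Total variation bounds in Structural Causal Models

**Definition 3.1 (Price of $G$-causal couplings).** Let $C(G)$ be the smallest constant such that
$$d_{G\text{-}TV}(\mu,\nu)\le C(G)\,d_{TV}(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P_G(\mathbb R^d).$$

Add two formal elements $\bot$ and $\top$, with $\bot\prec v\prec\top$ for all $v\in V$. For $u\prec v$, define the interval
$$I(u,v)=\{z\in V:u\prec z\preceq v\}.$$

**Definition 3.2 (Causal length).** The causal length of $G$ is
$$\Lambda(G)=\max\Big\{\sum_{j=1}^r\sqrt{|I(v_{j-1},v_j)|}\;:\;r\ge1,\ \bot=v_0\prec v_1\prec\dots\prec v_r=\top\Big\}.$$

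This is a longest-path problem in a weighted DAG on $d+2$ vertices, so it can be solved with $O(d^3)$ operations. The sharper estimates below use two further notions.

**Definition 3.3 (Stacks and layerings).** A *stack* is a sequence of nonempty sets $I_1,\dots,I_r\subseteq V$ such that $u\prec v$ whenever $u\in I_i$, $v\in I_j$ and $i<j$. A *layering* is an ordered partition $V_1,\dots,V_r$ of $V$ in which every edge goes from a layer to a strictly later one. For positive integers $n_1,\dots,n_r$ with decreasing rearrangement $n_1^*\ge\dots\ge n_r^*$, put
$$\Phi(n_1,\dots,n_r)=\sum_{k=1}^r\max\Big\{1,\sqrt{n_k^*/\log(2k)}\Big\}.$$

**Remark 3.4.** A stack consists of at most $h$ sets, and they are disjoint. The nonempty intervals along a chain in Definition 3.2 form a stack. Considering a longest chain and the chain $\bot\prec\top$, and applying the Cauchy–Schwarz inequality, we get
$$\max\{h,\sqrt d\}\le\Lambda(G)\le\sqrt{hd}.$$
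Conversely, every stack satisfies $\sum_j\sqrt{|I_j|}\le2\Lambda(G)$. To see this, pick $v_j\in I_j$ and put $v_0=\bot$, $v_{r+1}=\top$. Then $I_j\subseteq I(v_{j-1},v_{j+1})$, and we can treat odd and even $j$ separately.

Our main result says that the causal length determines $C(G)$ up to logarithms.

**Theorem 3.5 (Price of $G$-causal couplings on any DAG).** *There is a universal constant $c$ such that every DAG with $d$ vertices and height $h$ satisfies*
$$\frac{\Lambda(G)}{5\sqrt{\log(2h)}}\;\le\;C(G)\;\le\;c\,\Lambda(G)\log^{3/2}(2d).$$

*Proof.* For the lower bound, apply Theorem 3.6(i) below to the nonempty intervals of a chain attaining $\Lambda(G)$. The upper bound follows from Theorems 4.2 and 4.4. ∎

For layered networks the logarithms can be identified exactly.

**Theorem 3.6 (Bounds from stacks and layerings).**

*(i) Every stack $I_1,\dots,I_r$ gives $C(G)\ge\frac15\Phi(|I_1|,\dots,|I_r|)$.*

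*(ii) Every layering $V_1,\dots,V_r$ gives $C(G)\le42\,\Phi(|V_1|,\dots,|V_r|)$.*

*In particular, if $G$ has a layering in which consecutive layers are fully connected, then $C(G)\asymp\Phi(|V_1|,\dots,|V_r|)$.*

*Proof.* See Appendix B.1. ∎

**Corollary 3.7 (Worst case for given size and height).** *Over all DAGs with $d$ vertices and height $h$,*
$$\max_G C(G)\asymp h+\sqrt{hd/\log(2h)}.$$

*Proof.* Sorting the vertices by the length of the longest path ending in them gives a layering with $h$ layers. By the Cauchy–Schwarz inequality,
$$\Phi\le h+\Big(d\sum_{k\le h}\frac1{\log(2k)}\Big)^{1/2}\lesssim h+\sqrt{hd/\log(2h)}.$$
For the reverse inequality, take $h$ fully connected layers, each of size at least $\lfloor d/h\rfloor$. ∎

**Corollary 3.8 ($G$-causal Wasserstein distance).** *If $\mu,\nu\in\mathcal P_G(\mathbb R^d)$ are supported in a compact set $K$, then for any norm*
$$W_G(\mu,\nu)\le C(G)\,\mathrm{diam}(K)\,d_{TV}(\mu,\nu).$$
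*For the maximum norm, the best constant in this inequality obeys the lower bounds of Theorems 3.5 and 3.6, divided by $2$.*

*Proof.* We have $\|x-x'\|\le\mathrm{diam}(K)\mathbf 1_{\{x\ne x'\}}$ on $K\times K$, which gives the first claim. The pairs constructed in Appendix B.1 have a common finite support $K\subseteq[-2,2]^d$, whose points are at distance at least $2$ from each other in the maximum norm. For these pairs, $W_G\ge2\,d_{G\text{-}TV}\ge\frac12\mathrm{diam}(K)\,d_{G\text{-}TV}$. ∎

**Remark 3.9.** The graph plays no role if total variation is replaced by relative entropy. By Lemma 2.4, $d_{G\text{-}TV}$ agrees on $\mathcal P_G(\mathbb R^d)$ with the adapted total variation distance, up to normalization. Hence Beiglböck & Zona (2025) gives $d_{G\text{-}TV}\le\sqrt{d\,\mathcal D_{KL}/2}$. Their extremal examples are product measures, so this constant is optimal for every $G$.

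**Remark 3.10.** The two sides of Theorem 3.5 differ by a factor $O(\log^2(2d))$, and we do not close this gap. A natural candidate for the exact order is the maximum of $\Phi$ over all stacks. Also, our lower bounds use real variables that encode the values of their ancestors. On sparse graphs with a fixed finite alphabet the constant may be smaller.

## 4 Proposed method: ancestor-robust tests

To bound $C(G)$ from above, we need a bounded function whose means under $\mu$ and $\nu$ differ by a multiple of $d_{G\text{-}TV}(\mu,\nu)$.

Choose Hahn sets $A_v=A_v(x_{\mathrm{PA}(v)})\subseteq\mathbb R$ with $q_v(A_v)-p_v(A_v)=\delta_v$. They can be taken jointly measurable, because the density of $q_v$ with respect to $p_v+q_v$ has a jointly measurable version. Define the local scores
$$g_v(x)=\mathbf 1_{A_v}(x_v)-q_v(A_v\mid x_{\mathrm{PA}(v)}).$$
Then $|g_v|\le1$, and for fixed parents $g_v$ takes values in an interval of length one. Moreover, $g_v$ is centred under $q_v$, and $g_v+\delta_v$ is centred under $p_v$.

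The sum of all the scores may be of order $d$, so some must be discarded. Stopping the sum when it becomes large does not work, since $\delta_v$ may vanish except on a rare event on which the sum has already been stopped. We therefore require that no configuration of the ancestors makes a vertex likely to be discarded.

**Definition 4.1 (Ancestor-robust weights).** Let $w_v:\mathbb R^d\to\{0,1\}$, $v\in V$, be measurable functions, with $w_v$ depending only on $x_{1:v-1}$. They are *ancestor-robust with bound $H$* if

(a) $\big|\sum_{u\le k}w_u(x)g_u(x)\big|\le H$ for all $x$ and $k$;

(b) $\nu(w_v=0\mid X_{\mathrm{An}(v)})\le\frac1{2d}$ almost surely, for every $v$.

**Theorem 4.2 (From weights to total variation).** *If ancestor-robust weights with bound $H$ exist, then $d_{G\text{-}TV}(\mu,\nu)\le(8H+4)\,d_{TV}(\mu,\nu)$.*

*Proof.* Let $R_k=\sum_{u\le k}w_u\delta_u$, with $R_0=0$. Define
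$$\theta_v=\begin{cases}1,&R_v\le1,\\ (1-R_{v-1})/(R_v-R_{v-1}),&R_{v-1}\le1<R_v,\\ 0,&R_{v-1}>1.\end{cases}$$
Then $\theta_v\in[0,1]$ is nonincreasing in $v$ and depends only on $x_{1:v-1}$, and $\sum_v\theta_vw_v\delta_v=\min\{1,R_d\}$. Summation by parts and (a) give $|\sum_v\theta_vw_vg_v|\le H$. Hence
$$\psi=\sum_v\theta_vw_v(g_v+\delta_v)$$
takes values in $[-H,H+1]$. The centring properties of the scores give $\mathbb E^\mu[\psi]=0$ and $\mathbb E^\nu[\psi]=\mathbb E^\nu[\min\{1,R_d\}]$. Therefore
$$\mathbb E^\nu[\min\{1,R_d\}]\le(2H+1)\,d_{TV}(\mu,\nu).$$

Since $\delta_v$ is a function of $x_{\mathrm{An}(v)}$ and $\Sigma\le d\min\{1,\Sigma\}$, condition (b) yields
$$\mathbb E^\nu\Big[\sum_v(1-w_v)\delta_v\Big]\le\frac{\mathbb E^\nu[\Sigma]}{2d}\le\frac12\,\mathbb E^\nu[\min\{1,\Sigma\}].$$
Also, $\min\{1,\Sigma\}\le\min\{1,R_d\}+\sum_v(1-w_v)\delta_v$. It follows that $\mathbb E^\nu[\min\{1,\Sigma\}]\le2\,\mathbb E^\nu[\min\{1,R_d\}]$, and Lemma A.3 completes the proof. ∎

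The weights are built from a decomposition of $G$ at all scales. From now on we write $\Lambda=\Lambda(G)$, let $J$ be the smallest positive integer with $256^J\ge d$, and put $s_j=16^{J-j}$ for $0\le j\le J$.

**Theorem 4.3 (Multiscale decomposition).** *There are a sorted labelling of $G$ and partitions $\mathcal B_0=\{V\},\mathcal B_1,\dots,\mathcal B_J$ of $V$, each refining the previous one, with the following properties. Here $B_j(v)$ is the block of $\mathcal B_j$ containing $v$.*

*(i) Every block consists of consecutive labels.*

*(ii) $|\mathrm{An}[v]\cap B_j(v)|\le2s_j^2$ for all $v$ and $j$, and the blocks of $\mathcal B_J$ are antichains.*

*(iii) Every chain meets at most $21\Lambda/s_j$ blocks of $\mathcal B_j$.*

*Proof.* See Appendix B.2. ∎

Fix this labelling. For $v\in V$ and $0\le j<J$, let
$$S_j(v)=\mathrm{An}[v]\cap\big(B_j(v)\setminus B_{j+1}(v)\big).$$
Let $\mathcal S$ be the family consisting of $V$ and all the sets $S_j(v)$, and put $L=\sqrt{\frac32\ln(2d)}$. Writing $\sigma(U)=\sum_{u\in U}w_ug_u$, we define $w_1,w_2,\dots$ recursively by
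$$w_v=1\quad\Longleftrightarrow\quad\Big|\sigma\big((S\cap\{1,\dots,v-1\})\setminus\mathrm{An}(v)\big)\Big|\le L\sqrt{|S|}\quad\text{for all }S\in\mathcal S.\tag{1}$$

Thus each vertex checks only sums over its non-ancestors. Nevertheless, these checks together control the whole sum. The proof splits it across scales, in the spirit of the Rademacher–Menshov argument.

**Theorem 4.4 (Existence of ancestor-robust weights).** *The weights defined by (1) are ancestor-robust with bound $H=1000\,LJ\Lambda$. In particular, $H\lesssim\Lambda\log^{3/2}(2d)$.*

*Proof.* See Appendix B.3. ∎

## 5 Examples

### 5.1 Time series with global interactions

Consider $k$ variables observed at $T$ dates, where each variable has all variables of the previous date as parents. Theorem 3.6 gives
$$C(G)\asymp T\Big(1+\sqrt{k/\log(2T)}\Big),$$
whereas the general bound of Acciaio et al. (2025) is $2kT-1$. By Remark 3.4, $\Lambda(G)\asymp T\sqrt k$. So for $k\ge\log(2T)$, the lower bound in Theorem 3.5 has the exact order.

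### 5.2 Time series with local interactions

Let $V=\{1,\dots,n\}^m\times\{1,\dots,T\}$ with $m\ge1$ and $T\ge n$. Draw an edge from $(y,t)$ to $(y',t+1)$ whenever $\|y-y'\|_\infty\le1$. We claim that
$$\Lambda(G)\asymp T\,n^{(m-1)/2}.$$

An interval between vertices that are $s$ dates apart has at most $s\min\{3s,n\}^m\le3s^2n^{m-1}$ elements. The first and last intervals of a chain have at most $Tn^m\le T^2n^{m-1}$ elements each. This gives the upper bound. For the lower bound, windows of $n$ dates separated by gaps of $n$ dates form a stack. There are at least $T/(4n)$ of them, each of size $n^{m+1}$, and Remark 3.4 applies.

For $m=1$, it follows that $C(G)$ has order $T$ up to logarithms, for all $n\le T$. The network of Section 5.1 with $k=n$ has the same layers, and its constant is larger by a factor $\sqrt n$, up to logarithms. Hence the layer sizes alone cannot determine $C(G)$.

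### 5.3 Polytrees

Suppose that any two vertices are joined by at most one directed path, as in a polytree. The intervals between vertices of $V$ are then paths, so $\Lambda(G)\le h+2\sqrt d$. Applying Theorem 3.6(i) to a longest chain and to the one-element stack $V$, we obtain
$$h+\sqrt d\;\lesssim\;C(G)\;\lesssim\;(h+\sqrt d)\log^{3/2}(2d).$$
For $h\asymp\sqrt d$, the constant is therefore $\sqrt d$ up to logarithms, while $\sqrt{hd}\asymp d^{3/4}$.

## A Auxiliary results

**Lemma A.1 (Azuma–Hoeffding inequality).** *Let $M$ be a sum of $n\ge1$ martingale differences, each of which lies in a predictable interval of length $\ell>0$. Then, for $t>0$, each of the events $\{M>t\}$ and $\{M<-t\}$ has probability at most $\exp(-2t^2/(n\ell^2))$. This also holds conditionally on the initial $\sigma$-algebra.*

*Proof.* See Hoeffding (1963) and Azuma (1967). ∎

**Lemma A.2 (Tensorization).** *Let $P=\bigotimes_{i=1}^nP_i$ and $Q=\bigotimes_{i=1}^nQ_i$ be product probability measures, and let $\varepsilon_i=d_{TV}(P_i,Q_i)$. Then*
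$$\min\Big\{1,\sum_i\varepsilon_i\Big\}\le6\sqrt n\,d_{TV}(P,Q).$$

*Proof.* For finite spaces, Kontorovich (2024, Theorem 1) states that $d_{TV}(P,Q)\ge0.1798\min\{1,(\sum_i\varepsilon_i^2)^{1/2}\}$. This extends to general spaces by mapping each coordinate to the indicator of a Hahn set, which preserves $\varepsilon_i$ and does not increase $d_{TV}(P,Q)$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma A.3.** *For $\mu,\nu\in\mathcal P_G(\mathbb R^d)$, we have $d_{G\text{-}TV}(\mu,\nu)\le2\,\mathbb E^\nu[\min\{1,\Sigma\}]$.*

*Proof.* Let $(X',X)$ be distributed according to the optimal coupling of Lemma 2.4, with $X\sim\nu$. Let $\zeta$ be the first index at which the two vectors differ, with $\zeta=\infty$ if they agree. The sum $\Sigma_v=\sum_{u\le v}\delta_u(X)$ depends only on $X_{1:v-1}$. Therefore
$$\mathbb P(\zeta=v,\ \Sigma_v\le1)=\mathbb E\big[\delta_v(X)\mathbf 1_{\{\zeta\ge v,\ \Sigma_v\le1\}}\big].$$
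Summing over $v$, we get
$$\mathbb P(\zeta<\infty)\le\mathbb P(\Sigma_d>1)+\mathbb E\Big[\sum_v\delta_v(X)\mathbf 1_{\{\Sigma_v\le1\}}\Big].$$
Each term on the right is at most $\mathbb E^\nu[\min\{1,\Sigma\}]$. ∎

**Lemma A.4 (One-layer inequality).** *In the setting of Lemma A.2, put $\Delta=1-\prod_i(1-\varepsilon_i)$. For all $a,b\ge0$ and every integer $m\ge1$,*
$$\min\{a,b\}\,\Delta\le6\sqrt{\lceil n/m\rceil}\,\Big(|a-b|+2^{m-1}\big(\|aP-bQ\|_1-|a-b|\big)\Big).$$

*Proof.* By symmetry, assume that $a\ge b$. Divide the coordinates into $m$ groups, possibly empty, of size at most $\lceil n/m\rceil$. Let $t_l$ be the total variation distance between the marginals of $P$ and $Q$ on group $l$. Since $\Delta\le\min\{1,\sum_i\varepsilon_i\}$ and $\min\{1,\cdot\}$ is subadditive, Lemma A.2 gives
$$\Delta\le6\sqrt{\lceil n/m\rceil}\,\sum_lt_l.$$

Choose an event $E_l$, depending only on group $l$, with $Q(E_l)-P(E_l)=t_l$. The function
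$$f=\prod_{l=1}^m\frac{1+\mathbf 1_{E_l}-P(E_l)}2$$
takes values in $[0,1]$. By independence of the groups,
$$\int f\,dP=2^{-m},\qquad\int f\,dQ=2^{-m}\prod_l(1+t_l)\ge2^{-m}\Big(1+\sum_lt_l\Big).$$
The positive part of $bQ-aP$ has mass $\frac12(\|aP-bQ\|_1-(a-b))$, and this mass is at least $\int f\,d(bQ-aP)$. Hence
$$b\sum_lt_l\le(a-b)+2^{m-1}\big(\|aP-bQ\|_1-(a-b)\big).$$
Combining this with the bound on $\Delta$ proves the claim. ∎

## B Proofs

### B.1 Proof of Theorem 3.6

In both parts, $n_j$ denotes the size of the $j$-th set and $k_j$ its rank in decreasing order of size, with ties broken arbitrarily. Thus $(k_j)$ is a permutation of $\{1,\dots,r\}$, and
$$\Phi=\sum_jb_j,\qquad b_j=\max\Big\{1,\sqrt{n_j/\log(2k_j)}\Big\}.$$

**Part (i).** We perturb a fixed model along a product martingale. Such martingales also give the extremal examples for a linear order (Mattner & Rösler, 2009). Here the factors are allowed to be negative with small probability.

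Let $\xi_1,\dots,\xi_d$ be independent uniform signs, and let $\mu$ be the law of
$$X_v=\xi_v+\sum_{u\in\mathrm{An}(v)}4^{-u}\xi_u,\qquad v\in V.$$
The value of $X_v$ determines $\xi_{\mathrm{An}[v]}$, so $X_{\mathrm{PA}(v)}$ determines $\xi_{\mathrm{An}(v)}$. Hence $\mu\in\mathcal P_G(\mathbb R^d)$. Its support lies in $[-2,2]^d$. Two distinct support points differ by exactly $2$ in the first coordinate at which their signs differ.

Define
$$\alpha_j=\frac{b_j}{2n_j},\qquad N_j=\alpha_j\sum_{v\in I_j}\xi_v,\qquad Z_j=\prod_{i\le j}(1+N_i),\qquad Z_0=1.$$
Put $D_v=\alpha_jZ_{j-1}\xi_v$ for $v\in I_j$, and $D_v=0$ for vertices outside the stack. By the definition of a stack, $Z_{j-1}$ is a function of $\xi_{\mathrm{An}(v)}$ for every $v\in I_j$. So $D_v$ is a function of $(X_v,X_{\mathrm{PA}(v)})$ and is centred given the parents.

For small $\varepsilon>0$, the kernels $q_v=(1+\varepsilon D_v)p_v$ therefore define a law $\nu_\varepsilon\in\mathcal P_G(\mathbb R^d)$ with the same support as $\mu$. As $\varepsilon\to0$, using Lemma 2.4 in the second line,
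$$d_{TV}(\mu,\nu_\varepsilon)=\tfrac12\,\mathbb E\Big|\prod_v(1+\varepsilon D_v)-1\Big|=\tfrac\varepsilon2\,\mathbb E\Big|\sum_vD_v\Big|+O(\varepsilon^2),$$
$$d_{G\text{-}TV}(\mu,\nu_\varepsilon)=1-\mathbb E\prod_v\min\{1,1+\varepsilon D_v\}=\tfrac\varepsilon2\sum_v\mathbb E|D_v|+O(\varepsilon^2).$$
Since $\sum_vD_v=Z_r-1$, it follows that
$$\sum_v\mathbb E|D_v|\le C(G)\,\mathbb E|Z_r-1|.\tag{2}$$

We have $\mathbb E|Z_{j-1}|\ge\mathbb E[Z_{j-1}]=1$, so the left side of (2) is at least $\sum_j\alpha_jn_j=\Phi/2$.

To bound the right side, we estimate $\mathbb E|1+N_j|$. If $b_j=1$, then $|N_j|\le\frac12$ and $\mathbb E|1+N_j|=1$. Otherwise put $t^2=\alpha_j^2n_j=1/(4\log(2k_j))$. By Lemma A.1,
$$\mathbb E[(1+N_j)^-]\le\int_1^\infty e^{-y^2/(2t^2)}\,dy\le t^2e^{-1/(2t^2)}\le\frac1{16k_j^2}.$$
In both cases, $\mathbb E|1+N_j|=1+2\,\mathbb E[(1+N_j)^-]\le1+1/(8k_j^2)$. The $N_j$ are independent, so
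$$\mathbb E|Z_r-1|\le1+e^{\pi^2/48}<\tfrac52.$$
Thus (2) gives $C(G)\ge\Phi/5$.

**Part (ii).** Label the vertices layer by layer. Let $\mu^{(j)}$ and $\nu^{(j)}$ be the marginals on the first $j$ layers, and let $\eta^{(j)}$ be the product of the corresponding factors of $\eta$. The numbers $e_j=\|\mu^{(j)}-\nu^{(j)}\|_1$ increase from $e_0=0$ to $e_r=2\,d_{TV}(\mu,\nu)$.

Fix $j$, and let $a(x)$ and $b(x)$ be the densities of $\mu^{(j-1)}$ and $\nu^{(j-1)}$ with respect to their sum $\lambda$. Given the values $x$ of the earlier layers, the variables in $V_j$ have product laws $P_x$ and $Q_x$ under $\mu$ and $\nu$. We have
$$\eta^{(j-1)}\le\min\{a,b\}\,\lambda,\qquad\int|a-b|\,d\lambda=e_{j-1},\qquad\int\|aP_x-bQ_x\|_1\,d\lambda=e_j.$$
The total masses of $\eta^{(j-1)}$ and $\eta^{(j)}$ differ by $\int\Delta_x\,d\eta^{(j-1)}$, where $\Delta_x=1-\prod_{v\in V_j}(1-\delta_v(x))$.

Apply Lemma A.4 with $m_j=1+\lfloor\log k_j\rfloor$, so that $2^{m_j-1}\le k_j$, and write $c_j=\sqrt{\lceil n_j/m_j\rceil}$. Summing over $j$ and using Lemma 2.4, we obtain
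$$d_{G\text{-}TV}(\mu,\nu)\le6\sum_jc_j\big(e_{j-1}+k_j(e_j-e_{j-1})\big).$$
The number $c_j$ is nonincreasing in the rank $k_j$, so $k_jc_j\le\sum_ic_i$. Therefore
$$d_{G\text{-}TV}(\mu,\nu)\le12\,e_r\sum_ic_i=24\,d_{TV}(\mu,\nu)\sum_ic_i.$$
Finally, $m_j\ge\frac12\log(2k_j)$ implies $c_j\le\sqrt3\,b_j$, and $24\sqrt3<42$.

If consecutive layers are fully connected, the layering is also a stack, and both bounds apply to it. ∎

### B.2 Proof of Theorem 4.3

For $v\in V$, let $\tau(v)$ be the maximum of $\sum_i\sqrt{|I(v_{i-1},v_i)|}$ over all chains $\bot=v_0\prec\dots\prec v_r=v$. Then $1\le\tau(v)\le\Lambda$, and
$$\tau(v)-\tau(u)\ge\sqrt{|I(u,v)|}\ge1\qquad\text{whenever }u\prec v.\tag{3}$$

We construct the partitions inductively. Along with each $\mathcal B_j$ we construct a linear order on its blocks, such that $B_j(u)$ never comes after $B_j(v)$ when $u\prec v$.

For $j=0$, the size bound in (ii) holds because $d\le s_0^2$. Property (iii) holds because $s_0\le16\sqrt d\le16\Lambda$.

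**Construction.** Suppose that $\mathcal B_{j-1}$ has been constructed, and write $s=s_j$. Cut each block $B\in\mathcal B_{j-1}$ into *slices*
$$Y=\{v\in B:\lceil\tau(v)/s\rceil=i\},\qquad i=1,\dots,\lceil\Lambda/s\rceil.$$
If $u\prec v$ lie in the same slice, then (3) gives $|I(u,v)|<s^2$. Since $s$ is an integer, it follows that
$$|\{z:u\preceq z\preceq v\}|\le s^2\qquad\text{for all }u\preceq v\text{ in the same slice}.\tag{4}$$

For $v\in Y$, let $\rho(v)=|\mathrm{An}[v]\cap Y|$. By the induction hypothesis, $\rho(v)\le2s_{j-1}^2=2^9s^2$. Cut $Y$ into the nine classes
$$Y_0=\{v\in Y:\rho(v)\le2s^2\},\qquad Y_k=\{v\in Y:2^ks^2<\rho(v)\le2^{k+1}s^2\},\quad k=1,\dots,8.$$
The nonempty classes are the blocks of $\mathcal B_j$. We order them first by $B$, then by $i$, and then by $k$. This order has the required property, because $\tau$ increases along $\prec$, and so does $\rho$ within a slice.

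**Property (ii).** The size bound is immediate for $v\in Y_0$. Let $v\in Y_k$ with $k\ge1$, and put $Q=\mathrm{An}[v]\cap Y_k$. We count the pairs $(u,z)\in Y\times Q$ with $u\preceq z$ in two ways.

Each $z\in Q$ occurs in $\rho(z)>2^ks^2$ pairs. On the other hand, $u$ must belong to $\mathrm{An}[v]\cap Y$, which has at most $2^{k+1}s^2$ elements. By (4), each such $u$ occurs in at most $s^2$ pairs. Hence
$$|Q|\cdot2^ks^2\le2^{k+1}s^2\cdot s^2,$$
that is, $|Q|\le2s^2$. For $j=J$ we have $s=1$, and (3) shows that every slice is an antichain.

**Property (iii).** Along a chain, both the block of $\mathcal B_{j-1}$ and the index $i$ are nondecreasing. So the chain meets at most
$$\frac{21\Lambda}{16s}+\Big\lceil\frac\Lambda s\Big\rceil-1\le\frac{37}{16}\cdot\frac\Lambda s$$
slices. Each slice contains at most nine blocks of $\mathcal B_j$, and $9\cdot37/16<21$.

**Property (i).** Label the vertices block by block, following the order of $\mathcal B_J$. The blocks of $\mathcal B_J$ are antichains, so this labelling is sorted. The order at each level refines the order at the previous level, so every block of every partition consists of consecutive labels. ∎

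### B.3 Proof of Theorem 4.4

By construction, $w_v$ is measurable and depends only on $x_{1:v-1}$. We verify the two conditions of Definition 4.1.

**Condition (b).** Fix $v$, let $X\sim\nu$, and let $\mathcal F_k$ be generated by $X_{\mathrm{An}(v)}$ and $X_{1:k}$. Consider a vertex $u<v$ with $u\notin\mathrm{An}(v)$. The set $\mathrm{An}(v)\cup\{1,\dots,u-1\}$ contains the parents of $u$, but it contains neither $u$ nor any descendant of $u$. Hence the conditional law of $X_u$ given $\mathcal F_{u-1}$ is $q_u(\cdot\mid X_{\mathrm{PA}(u)})$.

Since $w_u$ is $\mathcal F_{u-1}$-measurable, $w_ug_u$ is a martingale difference lying in a predictable interval of length one. By Lemma A.1, each inequality in (1) fails with probability at most $2e^{-2L^2}=2(2d)^{-3}$, conditionally on $\mathcal F_0$. The number of inequalities is $|\mathcal S|\le dJ+1\le2d^2$. A union bound gives
$$\nu(w_v=0\mid X_{\mathrm{An}(v)})\le\frac{4d^2}{(2d)^3}=\frac1{2d}.$$

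**Condition (a).** This part is deterministic. Fix $x\in\mathbb R^d$, and call $v$ *active* if $w_v(x)=1$. Inactive vertices contribute nothing to $\sigma$.

For an active $v$, let $v^-$ be the active vertex of $\mathrm{An}(v)$ with the largest label, if there is one. Iterating gives a chain $\gamma(v)=\{v,v^-,(v^-)^-,\dots\}$ of active vertices. Define
$$F_j(v)=\sigma\big(\mathrm{An}[v]\cap B_j(v)\big).$$

**Step 1: a recursion at one scale.** Let $v$ be active and $j<J$. Write $B=B_j(v)$ and $B'=B_{j+1}(v)$, and let $a$ be the vertex of $\gamma(v)\cap B'$ with the smallest label. We claim that
$$|F_j(v)|\le|F_{j+1}(v)|+2\sqrt2\,Ls_j+\begin{cases}|F_j(a^-)|,&\text{if }a^-\text{ exists and lies in }B,\\0,&\text{otherwise.}\end{cases}\tag{5}$$

Since $a\in B'$ and $a\preceq v$, we have $S_j(a)=S_j(v)\cap\mathrm{An}(a)$. Hence
$$F_j(v)=F_{j+1}(v)+\sigma\big(S_j(v)\setminus\mathrm{An}(a)\big)+\sigma\big(S_j(a)\big).\tag{6}$$

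Every vertex of $S_j(v)$ has a label below $v$ and lies outside $B'$. As $B'$ consists of consecutive labels, such a vertex has a label below all of $B'$, and in particular below $a$. Since $a$ is active, we can apply (1) at $a$ with $S=S_j(v)$. Together with Theorem 4.3(ii), this bounds the absolute value of the middle term in (6) by $\sqrt2Ls_j$.

It remains to treat the last term. If $S_j(a)$ contains an active vertex, then $a^-$ exists and its label is at least the label of that vertex and below $a$. It therefore lies in $B$. So in the second case of (5), $\sigma(S_j(a))=0$.

In the first case, put $b=a^-$. By the choice of $a$, we have $b\notin B'$. Thus $b$ precedes all of $B'$, and $\mathrm{An}[b]\cap B\subseteq S_j(a)$. All active vertices of $S_j(a)$ have labels at most $b$, by the definition of $a^-$. Consequently,
$$\sigma\big(S_j(a)\big)=F_j(b)+\sigma\big((S_j(a)\cap\{1,\dots,b-1\})\setminus\mathrm{An}(b)\big).$$
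Since $b$ is active, (1) at $b$ with $S=S_j(a)$ bounds the absolute value of the last term by $\sqrt2Ls_j$. This proves (5).

**Step 2: summing over scales.** Fix an active $v$. In each block of $\mathcal B_j$ met by $\gamma(v)$, select the vertex of $\gamma(v)$ with the largest label. Let $\Gamma_j$ be the set of selected vertices, and put
$$M_j=\sum_{u\in\Gamma_j}|F_j(u)|.$$

For $u\in\gamma(v)$, the chain $\gamma(u)$ is the part of $\gamma(v)$ with labels at most $u$. So if (5) is applied to a vertex $u\in\Gamma_{j+1}$, then its first case occurs exactly when $B_j(u)$ contains a further element of $\Gamma_{j+1}$ below $u$, and $a^-$ is the next such element. Starting from a vertex of $\Gamma_j$ and iterating (5), we therefore pass once through each element of $\Gamma_{j+1}$ in its block. Summing over $\Gamma_j$ gives
$$M_j\le M_{j+1}+2\sqrt2\,Ls_j\,|\Gamma_{j+1}|.$$

By Theorem 4.3(iii), $s_j|\Gamma_{j+1}|\le16\cdot21\,\Lambda$, so $M_j\le M_{j+1}+951L\Lambda$. The blocks of $\mathcal B_J$ are antichains, so $F_J(u)=w_ug_u$ and $M_J\le|\Gamma_J|\le21\Lambda$. Since $\Gamma_0=\{v\}$, we conclude that
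$$|F_0(v)|=M_0\le951\,LJ\Lambda+21\Lambda.$$

**Step 3: partial sums.** Let $1\le k\le d$. If none of the vertices $1,\dots,k$ is active, then $\sigma(\{1,\dots,k\})=0$. Otherwise let $v$ be the last active one. Then
$$\sigma(\{1,\dots,k\})=F_0(v)+\sigma\big(\{1,\dots,v-1\}\setminus\mathrm{An}(v)\big).$$
By (1) at $v$ with $S=V$, the last term has absolute value at most $L\sqrt d\le L\Lambda$. Since $L\ge1$ and $J\ge1$,
$$|\sigma(\{1,\dots,k\})|\le951\,LJ\Lambda+21\Lambda+L\Lambda\le1000\,LJ\Lambda.$$
This is condition (a). Finally, $J\le\log(2d)$ and $L\lesssim\sqrt{\log(2d)}$, so $H\lesssim\Lambda\log^{3/2}(2d)$. ∎
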